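\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Linear convergence of the method of ellipcenters from two right angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the theorem of Behling, Corr\^ea Aquines, Ferreira
Zanatta, and Guigues that the Method of Ellipcenters (ME) converges linearly on
strongly convex quadratics. Two consecutive iterates and the solution form a
triangle which has a right angle for each of two scalar products. Applying the
Pythagorean theorem to both gives the rate in one chain of inequalities. The
proof needs no Kantorovich inequality, no polynomial approximation, and no
comparison with another method. A variant of the chain recovers the optimal
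contraction factor.

\section{Introduction}

This note concerns the Method of Ellipcenters (ME), proposed in \cite{me}, for
the minimization of
\begin{equation}\label{deff}
f(x)=\tfrac12x^TAx-b^Tx+c,
\end{equation}
where $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues
$0<\lambda_1\le\dots\le\lambda_n$. From an iterate $x^k$, ME follows the
negative gradient until it meets the level set of $x^k$ again, at a point $y^k$.
The plane through $x^k$ spanned by the gradients at these two points cuts the
level set in an ellipse, whose center is $x^{k+1}$. The main theorem of
\cite{me} states that the iterates converge to the minimizer $x^*=A^{-1}b$, and
that $f(x^k)-f(x^*)$ decreases linearly with rate at most $1-1/\kappa$, where
$\kappa=\lambda_n/\lambda_1$.

The existing proofs have a common plan. One shows that $x^{k+1}$ minimizes $f$
on the plane, selects a competitor in that plane, and estimates $f$ at the
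competitor. In \cite{me}, the competitor is the steepest descent point, and the
Kantorovich inequality gives the factor $\rho^2$, where
$\rho=(\kappa-1)/(\kappa+1)$. Behling, Guigues, and Oviedo
\cite[Lemma 2.4 and Theorem 2.7]{bgo} identify the plane with an affine Krylov
space and build competitors from polynomials in $A$. They obtain $\rho^4$ and,
with a Chebyshev polynomial, $\tau^2$, where
\[
\tau=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.
\]
Bello-Cruz \cite[Theorem 4.2]{bc} treats smooth strongly convex functions. His
competitor is the midpoint of two line search points, estimated by a theorem of
de Klerk, Glineur, and Taylor \cite{dgt}. (The extension of ME in \cite{me2}
comes with the weaker rate $1-1/\kappa^2$.) The shortest version of this plan
that we know borrows the textbook analysis of exact line search
\cite[Section 9.3.1]{bv}: take the gradient step with step size $1/\lambda_n$,
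bound $f$ there by the descent lemma, and bound the gradient from below.

Our proof dispenses with the minimization property, the competitor, and its
estimate. It uses only the two linear equations that define the step, from which
the minimization property would itself have to be derived. These equations say
that the triangle with vertices $x^*,x^k,x^{k+1}$ has
\begin{itemize}
\item a right angle at $x^*$ for the scalar product $u^TA^2v$;
\item a right angle at $x^{k+1}$ for the scalar product $u^TAv$.
\end{itemize}
In the first geometry the step is the hypotenuse, so it is at least as long as
the current error. In the second, its squared length is exactly the decrease of
the squared error. Passing from one geometry to the other costs a factor
$\kappa$, and this is the theorem.

The orthogonality relations themselves are known: they appear in
\cite{me,bgo,bc}, and the second right angle is recorded in
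\cite[Lemma 2.3]{bgo}, where it serves to analyze relaxation. The idea of
replacing an exact search by such relations is used in \cite{dgt}. Also,
\cite{bc} reports that its superseded versions stated the factor $\rho$. This is
what our chain gives if one keeps the term that we discard, so the argument of
those versions, which we have not consulted, may be related to ours. We claim no
new rate, only a shorter derivation.

Section \ref{secme} recalls the algorithm and checks the orthogonality relations
from its formulas. Section \ref{secconv} proves the theorem and then the sharper
factor $\tau^2$. Section \ref{secconc} contains some final comments.

Throughout, $\langle u,v\rangle=u^Tv$ and $\langle u,v\rangle_A=u^TAv$, and the
associated norms are $\|\cdot\|$ and $\|\cdot\|_A$.

\section{Method of ellipcenters in the quadratic case}\label{secme}

\subsection{Algorithm}

The following is the algorithm of \cite{me}, with $\nabla f(x)=Ax-b$.

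\medskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}
ME for the function \eqref{deff}\\
\rule[0.5ex]{\columnwidth}{1pt}
\textbf{Inputs:} $A$, $b$, and $x^1\in\mathbb R^n$. Set $k=1$.

\smallskip\noindent
\textbf{Step 1.} Set $g=\nabla f(x^k)$. Stop if $g=0$.

\smallskip\noindent
\textbf{Step 2.} Set $t=2\|g\|^2/\|g\|_A^2$, $y^k=x^k-tg$, and
$h=\nabla f(y^k)=g-tAg$.

\smallskip\noindent
\textbf{Step 3.} If $g$ and $h$ are linearly dependent, set
$x^{k+1}=\frac12(x^k+y^k)$. Otherwise set $x^{k+1}=x^k+\alpha g+\beta h$, where
\begin{equation}\label{defab}
\alpha=\frac{\langle g,h\rangle\langle g,h\rangle_A-\|g\|^2\|h\|_A^2}
{\|g\|_A^2\|h\|_A^2-\langle g,h\rangle_A^2},\qquad
\beta=\frac{\|g\|^2\langle g,h\rangle_A-\langle g,h\rangle\|g\|_A^2}
{\|g\|_A^2\|h\|_A^2-\langle g,h\rangle_A^2}.
\end{equation}
Increase $k$ by one and return to Step 1.\\
\rule[0.5ex]{\columnwidth}{1pt}

\medskip
The denominator in \eqref{defab} is the Gram determinant of two independent
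vectors, so it is positive. If the algorithm stops at iteration $k$, then
$x^k=x^*$, and we put $x^j=x^*$ for all $j>k$.

\subsection{Properties of the algorithm}

Write $e^k=x^k-x^*$, so that $\nabla f(x^k)=Ae^k$.

\begin{lemma}\label{lemorth}
If $e^k\ne0$, then $Ae^{k+1}$ is orthogonal to the vectors $g$ and $h$ of
iteration $k$. Consequently, for every $k\ge1$,
\begin{equation}\label{angles}
\langle Ae^{k+1},Ae^k\rangle=0
\qquad\text{and}\qquad
\langle e^{k+1},e^k-e^{k+1}\rangle_A=0.
\end{equation}
\end{lemma}

\begin{proof}
In the dependent case, $Ae^{k+1}=g-\frac t2Ag$ is orthogonal to $g$ by the
definition of $t$, and $h$ is a multiple of $g$. In the independent case,
$Ae^{k+1}=g+\alpha Ag+\beta Ah$, and orthogonality to $g$ and $h$ reads
\[
\alpha\|g\|_A^2+\beta\langle g,h\rangle_A=-\|g\|^2,\qquad
\alpha\langle g,h\rangle_A+\beta\|h\|_A^2=-\langle g,h\rangle.
\]
Formulas \eqref{defab} are Cramer's rule for this system. In both cases,
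$Ae^k=g$ and $e^k-e^{k+1}$ belong to $\operatorname{span}\{g,h\}$, which gives
\eqref{angles}. If $e^k=0$, then $e^{k+1}=0$ and \eqref{angles} is trivial.
\end{proof}

\section{Convergence analysis}\label{secconv}

The only estimate needed for the theorem is
\begin{equation}\label{norms}
\lambda_1\|v\|_A^2\le\|Av\|^2\le\lambda_n\|v\|_A^2,\qquad v\in\mathbb R^n.
\end{equation}
It holds term by term in an orthonormal basis of eigenvectors of $A$, where
$\|v\|_A^2=\sum_i\lambda_iv_i^2$ and $\|Av\|^2=\sum_i\lambda_i^2v_i^2$.

\begin{theorem}[\cite{me}]\label{thmain}
Let $\eta=1-\lambda_1/\lambda_n\in[0,1)$. For every $x^1\in\mathbb R^n$, the
iterates of ME converge to $x^*$ and satisfy, for all $k\ge1$,
\begin{align}
f(x^{k+1})-f(x^*)&\le\eta^k\big(f(x^1)-f(x^*)\big),\label{ratef}\\
\|x^{k+1}-x^*\|_A&\le\sqrt\eta^{\,k}\,\|x^1-x^*\|_A.\label{ratex}
\end{align}
\end{theorem}

\begin{proof}
We have
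\begin{equation}\label{chain}
\lambda_1\|e^k\|_A^2\le\|Ae^k\|^2\le\|Ae^k-Ae^{k+1}\|^2
\le\lambda_n\|e^k-e^{k+1}\|_A^2
=\lambda_n\big(\|e^k\|_A^2-\|e^{k+1}\|_A^2\big).
\end{equation}
The first and third inequalities are \eqref{norms}. The second inequality and
the equality come from the Pythagorean theorem, applied to the first and second
relations in \eqref{angles}, respectively. Thus
$\|e^{k+1}\|_A^2\le\eta\|e^k\|_A^2$. Iterating gives \eqref{ratex}, and hence
$x^k\to x^*$. Since $b=Ax^*$, we have $f(x)-f(x^*)=\frac12\|x-x^*\|_A^2$, so
squaring \eqref{ratex} gives \eqref{ratef}.
\end{proof}

The theorem is now proved. We next show that the better constants of
\cite{me,bgo} need no competitor either. Since $Ae^{k+1}$ is also orthogonal to
$h$, the angle at $x^*$ is right for a whole family of scalar products. We pick
one that is close to $\langle\cdot,\cdot\rangle_A$ and compare the two diagonals
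of a rhombus. This comparison is a form of Wielandt's classical inequality on
the distortion of right angles (see \cite{ls}), and we carry it out in full.

\begin{proposition}[{\cite[Theorem 2.7]{bgo}}]\label{propsharp}
Inequalities \eqref{ratef} and \eqref{ratex} also hold with $\eta=\tau^2$.
\end{proposition}

\begin{proof}
It suffices to show that $\|e^{k+1}\|_A\le\tau\|e^k\|_A$. We may assume that
$e^{k+1}\neq0$, so that $e^k\ne0$. Put $r=\|e^{k+1}\|_A/\|e^k\|_A$,
$\sigma=\lambda_1+\lambda_n$, and $Q(v)=v^TA^2(\sigma I-A)v$. Since
$\lambda_1\lambda_n\le\lambda(\sigma-\lambda)\le\sigma^2/4$ on
$[\lambda_1,\lambda_n]$, we get, as for \eqref{norms},
\[
\lambda_1\lambda_n\|v\|_A^2\le Q(v)\le\tfrac14\sigma^2\|v\|_A^2.
\]
By Lemma \ref{lemorth}, $Ae^{k+1}$ is orthogonal to $g$ and to $Ag=(g-h)/t$.
Hence the cross term $\pm2r\langle Ae^{k+1},\sigma g-Ag\rangle$ in
$Q(re^k\pm e^{k+1})$ vanishes. Moreover,
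$\langle e^k,e^{k+1}\rangle_A=\|e^{k+1}\|_A^2$ by \eqref{angles}, so
$\|re^k\pm e^{k+1}\|_A^2=2(1\pm r)\|e^{k+1}\|_A^2$. Therefore
\[
\lambda_1\lambda_n(1+r)\le\frac{Q(re^k+e^{k+1})}{2\|e^{k+1}\|_A^2}
=\frac{Q(re^k-e^{k+1})}{2\|e^{k+1}\|_A^2}\le\frac{\sigma^2}{4}(1-r),
\]
which gives
$r\le(\sigma^2-4\lambda_1\lambda_n)/(\sigma^2+4\lambda_1\lambda_n)=\tau$.
\end{proof}

As $\tau^2\le\rho^4\le\rho^2$, the proposition covers the steepest descent
factor $\rho^2$ reached inside the proof in \cite{me}. For $n\ge3$, no smaller
one-step factor depending only on $\kappa$ is possible \cite[Remark 5.2]{bc}.

\section{Concluding remarks}\label{secconc}

The linear convergence of ME follows from the two relations \eqref{angles} and
the chain \eqref{chain}. The proof applies unchanged to any iteration satisfying
\eqref{angles}, for instance to steepest descent with exact line search and to
the conjugate gradient method.

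The geometric properties of ME, which precede the convergence theorem in
\cite{me}, were not used, but they follow from the same lemma. Let $e^k\neq0$
and $z\in x^k+\operatorname{span}\{g,h\}$. Lemma \ref{lemorth} gives
$\langle e^{k+1},z-x^{k+1}\rangle_A=0$, so
\[
f(z)=f(x^{k+1})+\tfrac12\|z-x^{k+1}\|_A^2.
\]
Thus $x^{k+1}$ minimizes $f$ on this affine space and is the center of the level
sets of $f$ in it. Taking $z=x^k-\frac t2g$ shows that an ME step lowers $f$ at
least as much as a gradient step with optimal step size from the same point.

\begin{thebibliography}{9}

\bibitem{me}
R. Behling, R. Corr\^ea Aquines, E. Ferreira Zanatta, and V. Guigues.
Introducing the method of ellipcenters, a new first order technique for
unconstrained optimization. arXiv:2509.15471, 2025.

\bibitem{me2}
R. Behling, R. Corr\^ea Aquines, E. Ferreira Zanatta, and V. Guigues.
The method of ellipcenters for strongly convex minimization.
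arXiv:2605.12820, 2026.

\bibitem{bgo}
R. Behling, V. Guigues, and H. Oviedo.
The method of ellipcenters with momentum and relaxation for convex quadratic
minimization. arXiv:2608.29454, 2026.

\bibitem{bc}
Y. Bello-Cruz.
The method of ellipcenters for strongly convex functions.
arXiv:2604.21132 (the version replacing v1--v3), 2026.

\bibitem{bv}
S. Boyd and L. Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{dgt}
E. de Klerk, F. Glineur, and A. B. Taylor.
On the worst-case complexity of the gradient method with exact line search for
smooth strongly convex functions.
\emph{Optimization Letters}, 11:1185--1199, 2017.

\bibitem{ls}
M. Lin and G. Sinnamon.
The generalized Wielandt inequality in inner product spaces.
arXiv:1201.6294, 2012.

\end{thebibliography}
\end{document}
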